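\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,booktabs,algorithm,algpseudocode,hyperref}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[A sharp snapshot threshold for PODNO]{PODNO with Independent Snapshots:\\ A Sharp Threshold for Wave Propagation}
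\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine, up to constants, how many independent snapshots a Proper Orthogonal Decomposition Neural Operator (PODNO) with mode-wise multipliers needs in order to propagate high-frequency waves. The data are stationary band-limited Gaussian fields on $\T^d$ with $N$ active modes and a smooth, positive, radially decreasing spectrum. Although $N$ snapshots capture all of their energy, the threshold is $N^{1+1/d}$. Below it, with high probability, no network of fixed width, depth and Lipschitz gain does appreciably better than the zero prediction on a unitary Fourier multiplier that transports energy. Above it, eight layers of bounded width and gain, with space-dependent pointwise weights, approximate every Fourier multiplier of norm at most one. The lower bound comes from a locality estimate that holds for every Gaussian law of finite rank on any bounded domain. Independence of the snapshots cannot be dropped: for a linear, conservative, time-reversible equation, one mode-wise layer attains the projection error if the inputs are reversed and the basis is computed from them and their outputs.
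\end{abstract}
\maketitle

\section{Introduction}\label{intro}
Spectral neural operators alternate pointwise maps with linear layers that act on the coefficients of a function in an orthonormal basis. The Fourier Neural Operator (FNO) \cite{FNO} uses trigonometric functions and is a universal approximator \cite{KLM}. Other models take their basis from the data, through principal component analysis or, equivalently, Proper Orthogonal Decomposition (POD). PCA-Net \cite{PCANet} feeds the resulting coefficients to a fully connected network. The PODNO of Cheng, Wang, Wang and Azaiez \cite{PODNO} keeps the layers of FNO and substitutes the POD basis of $M$ snapshots for the Fourier basis. It is designed for high-frequency dispersive problems, such as the nonlinear Schr\"odinger (NLS) and Kadomtsev--Petviashvili (KP) equations.

The case made for this substitution is that POD captures more energy than any other basis of the same size. Energy, however, depends only on the span of the modes. The implemented PODNO multiplies each coefficient by its own small matrix, so it depends on the individual modes. This restriction is what keeps the number of weights linear in the number of modes. The universality theorem of \cite{PODNO} uses a full mode-mixing tensor instead, and that paper closes by asking how to secure enough snapshots. It has remained unclear how good a sampled basis must be for a mode-wise network, and whether depth and nonlinearity can repair a poor one.

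In this paper we answer both questions for broadband Gaussian data and independent snapshots. Let the data on $\T^d$ have $N$ active modes and a smooth, positive, radially decreasing spectrum. Theorem~\ref{threshold} exhibits a transition at
\[
M\asymp N^{1+1/d}.
\]
Below this value, all networks of a given width, depth and gain (the product of the Lipschitz bounds of the layers) have relative error at least $1-\varepsilon$ on linear wave propagation. This holds even if the weights are chosen with full knowledge of the equation, and even though the basis captures $100\%$ of the energy once $M\ge N$. Above this value, eight layers with space-dependent pointwise weights reproduce any bounded Fourier multiplier, including anisotropic and arbitrarily oscillatory ones. The cause of the failure is isolated in Theorem~\ref{locality}: in its linear response, an undersampled PODNO cannot move energy across the domain. Finally, Theorem~\ref{pairs} shows how dependent snapshots remove the barrier for linear reversible equations. For the Schr\"odinger equation, conjugating the input snapshots and pairing them with their outputs gives zero error from $N$ snapshots.

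The closest earlier results concern the accuracy of POD itself. Sampling errors for the POD \emph{subspace} are bounded in \cite{RW}, and they enter the analysis of PCA-Net in \cite{PCANet,Lanthaler}. For individual modes, Jirak and Wahl \cite{JW} show that perturbation theory for a polynomially decaying spectrum reaches the index $\sqrt M$ and no further, up to logarithms. This anticipates our exponent for $d=1$, but inaccurate modes do not by themselves limit a network that is trained on them. Sihag et al.\ \cite{VNN} prove stability bounds for networks whose filters are fixed regular functions of a sample covariance matrix. Our lower bound has to cover arbitrary filters, chosen after the sample is seen. The translation symmetry of diagonal Fourier layers is a known obstruction, but positional inputs remove it; see \cite{LLS,AMOR}. Ours persists in their presence. Some bound on the size of the network is unavoidable, because a single average already gives universality when the size is unrestricted \cite{LLS}. We know of no earlier lower bound on the snapshot count for deep mode-wise networks.

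The paper proceeds as follows. Section~\ref{setup} fixes the learning problem and the architecture. Section~\ref{main} states the threshold in Subsection~\ref{sec:threshold} and the locality estimate in Subsection~\ref{sec:locality}, and treats paired snapshots in Subsection~\ref{sec:pairs}. Section~\ref{applications} applies these results to the Schr\"odinger and KP equations. Appendix~\ref{lower} proves the lower bounds, and Appendix~\ref{upper} proves the upper bound.

\section{Neural Operators}\label{setup}
We describe the data in Subsection~\ref{sec:setting} and the networks in Subsection~\ref{sec:structure}.

\subsection{General setup}\label{sec:setting}
Let $\Omega$ be a bounded domain, or the torus $\T^d=(\R/2\pi\Z)^d$ with normalized measure. Let $\cH=L^2(\Omega;\R^c)$, where $c=1$ for scalar fields and $c=2$ for complex fields with stacked real and imaginary parts. An element of $\cH^w$ has $w$ channels, and an operator on $\cH$ acts on $\cH^w$ channel by channel. We write $\phi\phi^*$ for the map $v\mapsto\langle v,\phi\rangle\phi$.

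A \emph{POD basis} $\Phi=\{\phi_k\}$ of snapshots $v_1,\dots,v_M\in\cH$ is an orthonormal eigenbasis, ordered by decreasing eigenvalue, for the range of
\[
\widehat\Sigma=\frac1M\sum_{m=1}^Mv_mv_m^*.
\]
For independent Gaussian snapshots with a common law, the nonzero eigenvalues are almost surely simple, so $\Phi$ is unique up to signs.

The test input $a\in\cH^r$ is independent of the snapshots, and $\E_a$ is the expectation over $a$ alone. The relative error of a network $\cN$ on a target $\mathcal G$ is
\[
\err(\cN,\mathcal G)=\Big(\frac{\E_a\|\cN(a)-\mathcal G(a)\|^2}{\E_a\|a\|^2}\Big)^{1/2}.
\]
If $\mathcal G$ conserves the $L^2$ norm, the zero prediction has error one.

\subsection{PODNO structure}\label{sec:structure}
The networks have two kinds of components.

\textbf{Pointwise maps.} These are $\mathcal F_l[v](x)=F_l(x,v(x))$, where $F_l$ is measurable, $F_l(\cdot,0)\in L^2$, and $F_l(x,\cdot)$ is $\alpha_l$-Lipschitz for every $x$. They include lifting, reduction, activations, biases, embeddings of a fixed physical parameter, positional encodings and space-dependent weights.

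\textbf{POD layers.} These are $W_l+\mathcal K_l$, where $W_l\in\R^{w\times w}$ and
\begin{equation}\label{layer}
(\mathcal K_l[v])_j=\sum_{i=1}^w\sum_k(R_{l,k})_{ji}\langle v_i,\phi_k\rangle\phi_k,
\qquad R_{l,k}\in\R^{w\times w}.
\end{equation}
A mode is discarded by setting $R_{l,k}=0$.

\begin{defn}[Mode-wise PODNO]\label{podno}
For $w\ge r$ and $L\ge1$, the class $\mathfrak N(\Phi;w,L,\Lambda)$ consists of the maps
\[
\cN=\mathcal F_L\circ(W_L+\mathcal K_L)\circ\mathcal F_{L-1}\circ\dots\circ(W_1+\mathcal K_1)\circ\mathcal F_0:\cH^r\to\cH^r
\]
with hidden states in $\cH^w$ whose gain satisfies
\[
\prod_{l=0}^L\alpha_l\prod_{l=1}^L\Big(\|W_l\|+\max_k\|R_{l,k}\|\Big)\le\Lambda .
\]
\end{defn}
For $c=1$ these classes contain the mode-wise networks of \cite{PODNO}. No regularity is required of $R_{l,k}$ in $k$, or of $F_l$ in $x$.

\section{Snapshot Complexity of PODNO}\label{main}
We first state the threshold, then the general estimate behind its lower half, and then the result on paired snapshots.

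\subsection{The threshold}\label{sec:threshold}
For an integer $K\ge1$, let $B_K=\{k\in\Z^d:|k|\le K\}$.

\begin{assu}[Broadband data]\label{data}
The domain is $\T^d$. A profile $p\in C^2([0,1])$ is fixed, with $0<p\le1$ and $p'<0$ on $(0,1)$. The covariance $\Sigma$ is the Fourier multiplier $p(|k|/K)\mathbf 1_{B_K}(k)$ on $\cH$. Its range $V$ has dimension $N=c|B_K|\asymp K^d$. The channels of $a$ are independent centered Gaussians with covariance $\Sigma$. The input is either a real field ($c=r=1$) or a complex field, whose two parts are stacked ($c=2$, $r=1$) or kept in separate channels ($c=1$, $r=2$).
\end{assu}

\begin{assu}[Independent snapshots]\label{indep}
The snapshots $v_1,\dots,v_M$ are independent centered Gaussians with covariance $\Sigma$, and $\Phi$ is their POD basis.
\end{assu}

The profile $p(t)=(1+At^2)^{-s}$, with $A,s>0$, gives a Mat\'ern field resolved with a fixed number of points per correlation length. For $g:B_K\to\mathbb C$, let $g(D)$ be the Fourier multiplier with symbol $g$. For real fields we require $g(-k)=\overline{g(k)}$. If $|g|=1$, then $g(D)a$ has the same law as $a$. The snapshots may then be inputs, outputs or a mixture of both, as long as they come from different runs.

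\begin{defn}[Propagating symbols]\label{propagating}
A sequence of symbols $g_K$ with $|g_K|=1$ is propagating if the measures
\[
\nu_K(\mathrm dx)=\frac1{|B_K|}\Big|\sum_{k\in B_K}p(|k|/K)g_K(k)e^{\ii k\cdot x}\Big|^2\mathrm dx
\]
satisfy $\lim_{\varrho\to0}\limsup_{K\to\infty}\nu_K(\{|x|\le\varrho\})=0$.
\end{defn}
In words, the energy of a pulse does not stay at its source. Examples are given in Section~\ref{applications}.

\begin{thm}[Snapshot threshold]\label{threshold}
Let Assumptions~\ref{data} and~\ref{indep} hold, and let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] Let $(g_K)$ be propagating, and fix any $w,L,\Lambda$. There are $\gamma>0$ and $K_0$ such that, if $K\ge K_0$ and $M\le\gamma N^{1+1/d}$, then with probability at least $1-\varepsilon$,
\[
\err(\cN,g_K(D))\ge1-\varepsilon\qquad\text{for all }\cN\in\mathfrak N(\Phi;w,L,\Lambda).
\]
\item[(ii)] There are $w,\Lambda,\Gamma,K_0$, depending only on $d,p,\varepsilon$, such that, if $K\ge K_0$ and $M\ge\Gamma N^{1+1/d}$, then with probability at least $1-\varepsilon$ every symbol with $|g|\le1$ admits a network $\cN\in\mathfrak N(\Phi;w,8,\Lambda)$ with
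\[
\err(\cN,g(D))\le\varepsilon .
\]
\end{enumerate}
\end{thm}
The two parts are proved in Appendices~\ref{proof-i} and~\ref{proof-ii}. Since (i) applies to the class produced by (ii), a single class of networks passes from error $1-\varepsilon$ to error $\varepsilon$ when $M$ grows by a constant factor.

\begin{remark}
For $M\ge N$, the basis $\Phi$ spans $V$ almost surely. One layer with a full mode-mixing tensor then represents $g(D)$ exactly, as does one FNO layer. In the range $N\le M\le\gamma N^{1+1/d}$, the failure is therefore due to the combination of a sampled basis with mode-wise multipliers. The captured energy gives no sign of it.
\end{remark}

\begin{remark}
Part (ii) uses pointwise multiplication by bounded functions of $x$. These are not needed if $g$ is a function of $|k|$ with bounded Lipschitz constant, for instance any even symbol in dimension one. In that case a single layer suffices, by Lemma~\ref{radial}.
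\end{remark}

\subsection{Locality of an undersampled PODNO}\label{sec:locality}
The lower bound rests on an estimate that needs neither periodicity nor stationarity. Let $\Sigma$ be any covariance on $\cH$ with $\|\Sigma\|\le1$, range $V$ and finite rank $N$. Choose the following data.
\begin{itemize}
\item An orthogonal decomposition $V=V_0\oplus V_1\oplus\cdots$ into $\Sigma$-invariant subspaces, with projections $P_j$. For each $j\ge1$ we require that $\dim V_j\ge b\ge3$, and that the eigenvalues of $\Sigma$ on $V_j$ lie within a factor $1+\delta$ of each other. Nothing is required of $V_0$.
\item A finite measurable partition of $\Omega$, with indicator functions $\chi_i$.
\item A linear map $G:V^r\to V^r$ with $\|G\|\le1$.
\end{itemize}
With $\|\cdot\|_\HS$ denoting the Hilbert--Schmidt norm, set
\begin{equation}\label{omegatau}
\omega=1-\frac1N\sum_i\sum_{j\ge1}\|P_j\chi_iP_j\|_\HS^2,
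\qquad
\tau^2=\frac1N\sum_i\|\chi_iG\Sigma\chi_i\|_\HS^2 .
\end{equation}
The number $\omega$ measures how much cutting along the partition mixes the spaces $V_j$. The number $\tau$ measures the part of $G$ that acts within single cells.

\begin{thm}[Locality]\label{locality}
Let the channels of $a$ be independent centered Gaussians with covariance $\Sigma$, and let Assumption~\ref{indep} hold. Then, with an absolute constant $C$,
\[
\E\sup_{\cN\in\mathfrak N(\Phi;w,L,\Lambda)}\big|\E_a\langle\cN(a),Ga\rangle\big|
\le C\Lambda w^2L^4N\Big(\tau+\sqrt\omega+\sqrt{\frac{1+M\delta^2}{b}}\,\Big).
\]
\end{thm}
The proof is in Appendix~\ref{proof-locality}. The supremum is inside the expectation, so the estimate covers every training method. The idea is that reversing the sign of a function on some cells is nearly a rotation within the spaces $V_j$. The sampled basis is too insensitive to such rotations, whereas transport from a reversed cell to an unreversed one changes sign.

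\begin{remark}
The proof uses only two properties of POD: the basis is an orthonormal subset of $V$, and rotating all snapshots rotates the basis, up to signs. Theorems~\ref{locality} and~\ref{threshold}(i) hold for every measurable rule with these properties.
\end{remark}

\subsection{Paired snapshots and time reversal}\label{sec:pairs}
Algorithm~1 of \cite{PODNO} concatenates inputs with their own outputs, so Assumption~\ref{indep} does not cover it. We show that such dependence can remove the barrier altogether. Call an orthogonal operator $G$ on $\cH$ \emph{reversible} if $JGJ=G^{-1}$ for some orthogonal $J$ with $J^2=I$. An example is $G=e^{\ii t(\Delta+q)}$ for any bounded real potential $q$, with $c=2$ and $J$ the complex conjugation.

\begin{algorithm}[ht]
\caption{PODNO with time-reversed pairs}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} pairs $(a_m,u_m)$, the reversal $J$, and a mode count $n$ not exceeding the rank of the snapshots $\{Ja_m,u_m\}$.
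\State Compute the POD of the sums $u_m+Ja_m$, and give its modes the label $s=1$.
\State Compute the POD of the differences $u_m-Ja_m$, and give its modes the label $s=-1$.
\State From the two lists, keep the $n$ modes $\phi_k$ with the largest eigenvalues, and their labels $s_k$.
\State \textbf{Output:} $\cN(a)=\sum_{k\le n}s_k\langle Ja,\phi_k\rangle\phi_k$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Paired snapshots]\label{pairs}
Let $G$ be reversible with reversal $J$, and let $u_m=Ga_m$ for finitely many arbitrary $a_m\in\cH$. Then the modes of Algorithm~\ref{alg} are the first $n$ elements of a POD basis of the snapshots $\{Ja_m,u_m\}$. If $\varPi_n$ is the orthogonal projection onto their span, then
\[
\cN(a)=\varPi_nGa\qquad\text{for every }a\in\cH .
\]
\end{thm}
\begin{proof}
The operator $S=GJ$ is orthogonal and $S^2=I$, so it is symmetric. It exchanges $Ja_m$ and $u_m$. Hence the vectors $y_m^\pm=u_m\pm Ja_m$ lie in the mutually orthogonal spaces $\ker(S\mp I)$. Moreover,
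\[
y_m^+(y_m^+)^*+y_m^-(y_m^-)^*=2\big(u_mu_m^*+(Ja_m)(Ja_m)^*\big).
\]
Thus the two lists together form a POD basis of $\{Ja_m,u_m\}$, and $S\phi_k=s_k\phi_k$. It follows that $s_k\langle Ja,\phi_k\rangle=\langle SJa,\phi_k\rangle=\langle Ga,\phi_k\rangle$.
\end{proof}
Both ingredients are classical: a reversible map is a product of two involutions \cite{LR}, and POD modes inherit the symmetries of the snapshots \cite{Sirovich}. Together they give a mode-wise layer that needs neither training nor knowledge of $G$.

\section{Applications to Dispersive Equations}\label{applications}
We verify Definition~\ref{propagating} in Subsection~\ref{sec:symbols}, and then turn to the two dispersive models of \cite{PODNO}.

\subsection{Propagating symbols}\label{sec:symbols}
\begin{prop}\label{examples}
The following sequences are propagating:
\begin{enumerate}
\item[(a)] $g_K(k)=e^{-\ii t|k|^2}$, where $t/\pi$ is irrational;
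\item[(b)] $g_K(k)=e^{\ii K\psi(k/K)}$, where $\psi$ is real, is $C^1$ outside a closed null set, and satisfies $\nabla\psi\notin2\pi\Z^d$ almost everywhere.
\end{enumerate}
\end{prop}
\begin{proof}
Put $z_k=p(|k|/K)g_K(k)\mathbf 1_{B_K}(k)$. The Fourier coefficients of $\nu_K$ are $\widehat\nu_K(m)=|B_K|^{-1}\sum_kz_{k+m}\overline{z_k}$.

In case (a), the summand is $e^{-2\ii tm\cdot k}$ times a factor of uniformly bounded variation on each coordinate line. For $m\neq0$, summation by parts in a direction $i$ with $m_i\ne0$ gives $\widehat\nu_K(m)=O_m(1/K)$. Hence $\nu_K$ converges weakly to a multiple of Lebesgue measure.

In case (b), bounded convergence shows that $\widehat\nu_K(m)$ tends to the average of $p(|\xi|)^2e^{\ii m\cdot\nabla\psi(\xi)}$ over the unit ball. Hence $\nu_K$ converges weakly to the image of an absolutely continuous measure under $-\nabla\psi$ modulo $2\pi\Z^d$.

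Neither limit has an atom at the origin, so the portmanteau theorem gives the claim.
\end{proof}
Case (b) includes nontrivial translations and the half-wave propagator $e^{-\ii t|D|}$ for $0<t<2\pi$.

\subsection{Schr\"odinger equations}
Consider $G=e^{\ii t\Delta}$ with $t/\pi$ irrational, and stacked complex data as in Assumption~\ref{data}. With independent snapshots, the threshold is $N^2$ for $d=1$ and $N^{3/2}$ for $d=2$.

Now apply Algorithm~\ref{alg} to $N/2$ independent pairs. Multiplication by $\ii$ exchanges the spaces $V\cap\ker(S\mp I)$, so each has dimension $N/2$. The sums and the differences are nondegenerate Gaussian vectors in these spaces, and therefore span them almost surely. Since $J$ acts pointwise, Theorem~\ref{pairs} gives a network with $w=L=\Lambda=1$ and zero error. Table~\ref{comparison} collects these conclusions.

\begin{table}[ht]
\centering
\caption{Snapshot counts for $e^{\ii t\Delta}$ on the data of Assumption~\ref{data}}\label{comparison}
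\small
\begin{tabular}{llll}
\toprule
Basis & Multipliers & Snapshots & Relative error\\
\midrule
Fourier & mode-wise & none & $0$\\
POD, independent snapshots & full tensor & $N$ & $0$\\
POD, independent snapshots & mode-wise & $\le\gamma N^{1+1/d}$ & $\ge1-\varepsilon$\\
POD, independent snapshots & mode-wise & $\ge\Gamma N^{1+1/d}$ & $\le\varepsilon$\\
POD, time-reversed pairs & mode-wise & $N$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

At short times, the transition survives the nonlinearity used in \cite{PODNO}. Consider
\begin{equation}\label{nls}
\ii\partial_tu+\Delta u+q(x)u=\frac2\epsilon(|u|^\epsilon-1)u,\qquad u(0)=a,
\end{equation}
with $q$ real and bounded and $\epsilon\in(-1,0)\cup(0,\frac12)$. Rescale the complex data of Assumption~\ref{data} so that $\E\|a\|^2=1$. Let $\mathcal G_t(a)=u(t)$ be any measurable choice of weak solutions, weakly continuous in $L^2$, with $\|u(t)\|\le\|a\|$. Uniqueness is not needed.

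\begin{cor}\label{cor:nls}
There is $C_0=C_0(\epsilon,\|q\|_\infty)$ with the following property. Let $t>0$ with $t/\pi$ irrational, and let the snapshots be independent input snapshots. With the same quantifiers as in Theorem~\ref{threshold}, every network in (i) has $\err(\cN,\mathcal G_t)\ge1-C_0t-\varepsilon$, and some network in (ii) has $\err(\cN,\mathcal G_t)\le\sqrt{2C_0t}+\varepsilon$.
\end{cor}
\begin{proof}
Rescaling inputs and outputs by the same factor preserves $\Phi$ and the gain. Test \eqref{nls} against the trigonometric polynomial $v(s)=e^{\ii s\Delta}a$. The potential and nonlinear terms are bounded by $C(1+|u|^{3/2})$, and $|u|^{3/2}|v|\le|u|^2+|v|^4$. Since $\E|v(s,x)|^4=2$, we obtain
\[
\E_a\langle u(t),v(t)\rangle\ge1-C_0t
\]
for the real inner product. In case (i), estimate \eqref{corr} below gives $\E_a\langle u(t)-\cN(a),v(t)\rangle\ge1-C_0t-\varepsilon$, and we apply the Cauchy--Schwarz inequality. In case (ii), we use $\E_a\|u(t)-v(t)\|^2\le2C_0t$ and the triangle inequality.
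\end{proof}

\subsection{Kadomtsev--Petviashvili equation}
The linear part of the KP-I equation is $\partial_x(\partial_tu+\epsilon^2\partial_x^3u)=\partial_y^2u$. Its propagator has the symbol
\[
g(k)=\exp\big(\ii t(\epsilon^2k_1^3+k_2^2/k_1)\big),
\]
which we set equal to one for $k_1=0$. In the small-dispersion scaling $\epsilon=1/K$, this is case (b) of Proposition~\ref{examples}, with $\psi(\xi)=t(\xi_1^3+\xi_2^2/\xi_1)$. Theorem~\ref{threshold} therefore gives the threshold $N^{3/2}$ for every $t\ne0$.

The propagator is reversible with $Ju(x,y)=-u(-x,y)$. The KP initial data of \cite{PODNO} are odd in $x$, so they satisfy $Ja=a$. For the linear equation with those data, the plain concatenation of inputs and outputs is already the snapshot set of Theorem~\ref{pairs}. A single mode-wise layer then attains the projection error, provided that repeated eigenvalues are resolved as in Algorithm~\ref{alg}.

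\section{Conclusion}
Captured energy does not determine whether a basis is suitable for a mode-wise neural operator. For the broadband Gaussian data of Assumption~\ref{data}, $N$ independent snapshots give the exact subspace, but networks of bounded size and gain need $M\asymp N^{1+1/d}$ of them to propagate waves (Theorem~\ref{threshold}). With fewer, their linear response is local (Theorem~\ref{locality}). For linear reversible equations, time-reversed pairs avoid this cost (Theorem~\ref{pairs}). These results do not conflict with the dispersive experiments of \cite{PODNO}, which use paired snapshots and data with few parameters.

Several questions remain. We have not determined the threshold for input--output pairs that are not related by a reversal, nor for non-Gaussian snapshots. It would also be useful to extend Theorem~\ref{pairs} to nonlinear reversible flows, for which $S$ is still an involution but no longer an orthogonal operator.

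\clearpage
\appendix
\section{Proofs of the Lower Bounds}\label{lower}
After the preliminaries, we reduce a network to a product of linear operators and bound such products in a randomly rotated basis. We then transfer the bound to the POD basis. The use of rotational invariance to limit a learning method goes back at least to \cite{Ng}. Here the invariance is only approximate, and the network itself need not respect it.

\subsection{Preliminaries}
\begin{table}[ht]
\centering
\caption{Notation used in the proofs}
\small
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$V$, $P$, $N$ & range of $\Sigma$, the orthogonal projection onto it, and its dimension\\
$T$ & the operator $G\Sigma$, extended by zero to $\cH^w$\\
$\mathcal E$ & operators $PEP$, where $E$ multiplies by a $cw\times cw$ matrix $E(x)$ with $\|E(x)\|\le1$\\
$\mathcal B(\Phi)$ & operators \eqref{layer} with $\max_k\|R_{l,k}\|\le1$\\
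$\mathcal O$ & the group $\{I_{V_0}\}\times\prod_{j\ge1}SO(V_j)$, with its Haar probability measure\\
$C$ & a constant that may change from line to line\\
\bottomrule
\end{tabular}
\end{table}
The operator $T$ and the elements of $\mathcal E$ and $\mathcal B(\Phi)$ are contractions on $V^w$. Every contraction on $V^w$ has Hilbert--Schmidt norm at most $\sqrt{wN}$. A centered random variable $X$ is called \emph{$\beta$-subgaussian} if $\E e^{sX}\le e^{s^2\beta^2}$ for all real $s$. We use three published results, in which $C$ is absolute.

\begin{prop}[Concentration on rotation groups {\cite[Theorem 5.17]{Meckes}}]\label{conc}
Let $f:\mathcal O\to\R$ be $\beta$-Lipschitz for the Hilbert--Schmidt distance, and let $\dim V_j\ge b\ge3$ for $j\ge1$. Then $f-\E f$ is $(C\beta/\sqrt b)$-subgaussian.
\end{prop}

\begin{prop}[Talagrand's comparison inequality {\cite[Corollary 8.6.3]{Vershynin}}]\label{tal}
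Let $\Theta$ be a bounded subset of a Euclidean space, and let $\Xi$ be a standard Gaussian vector in that space. If $(X_\theta)_{\theta\in\Theta}$ is centered and $X_\theta-X_{\theta'}$ is $\beta|\theta-\theta'|$-subgaussian for all $\theta,\theta'$, then
\[
\E\sup_\theta X_\theta\le C\beta\,\E\sup_\theta\langle\Xi,\theta\rangle .
\]
\end{prop}

\begin{prop}[Entropy inequality {\cite[Chapter 4]{BLM}}]\label{entropy}
Let $\mu,\mu'$ be probability measures, $Y$ a bounded measurable function and $s>0$. Then $s\,\E_\mu Y\le\mathrm{KL}(\mu\|\mu')+\log\E_{\mu'}e^{sY}$.
\end{prop}

\subsection{Reduction to products of linear operators}
For an orthonormal family $\Phi\subset V$ and $0\le\ell\le L$, let $\Theta_\ell=\mathcal E^{\ell+1}\times\mathcal B(\Phi)^\ell$. For $\theta=(E_0,\dots,E_\ell,B_1,\dots,B_\ell)\in\Theta_\ell$, put
\[
A_\theta=E_\ell B_\ell\cdots E_1B_1E_0,
\qquad
Y(\Phi)=\max_{0\le\ell\le L}\ \sup_{\theta\in\Theta_\ell}|\langle T,A_\theta\rangle_\HS| .
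\]

\begin{lemma}\label{reduction}
Every $\cN\in\mathfrak N(\Phi;w,L,\Lambda)$ satisfies $|\E_a\langle\cN(a),Ga\rangle|\le\Lambda Y(\Phi)$.
\end{lemma}
\begin{proof}
Mollifying $F_l$ in its second argument does not increase $\alpha_l$. Since $\Omega$ has finite measure, it changes $\cN$ by a uniformly small amount. We may therefore assume that each $F_l(x,\cdot)$ is $C^1$. Then $\mathcal F_l$ is Lipschitz and G\^ateaux differentiable on $L^2$, so the chain rule applies:
\[
D\cN(a)=D_L(W_L+\mathcal K_L)\cdots D_1(W_1+\mathcal K_1)D_0 .
\]
Here $D_l$ is multiplication by a matrix function of norm at most $\alpha_l$, which depends on $a$. We pad $D_0$ and $D_L$ with zeros to make them square. Gaussian integration by parts on $V^r$ gives
\[
\E_a\langle\cN(a),Ga\rangle=\E_a\langle T,D\cN(a)\rangle_\HS .
\]
Expand the product into $2^L$ terms, and merge adjacent multiplication operators. Since $\mathcal K_l=P\mathcal K_lP$, the operator $PD\cN(a)P$ is a linear combination of products $A_\theta$. Its coefficients are nonnegative, and their sum is at most the gain. As $T=PTP$, the integrand is bounded by $\Lambda Y(\Phi)$ in absolute value, for every $a$.
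\end{proof}

\subsection{Randomly rotated bases}
\begin{lemma}\label{rotated}
For every orthonormal family $\Phi\subset V$ and Haar distributed $O\in\mathcal O$,
\[
\E_OY(O\Phi)\le Y_0:=Cw^2L^4N\big(\tau+\sqrt\omega+b^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
We have $\mathcal B(O\Phi)=O\mathcal B(\Phi)O^*$. Let $A_\theta(O)$ be $A_\theta$ with each $B_i$ replaced by $OB_iO^*$, and let $\bar A_\theta=\E_OA_\theta(O)$. We bound the mean and the fluctuation of $\langle T,A_\theta(O)\rangle_\HS$ separately.

\textbf{(Step 1)} We approximate a change of signs by an element of $\mathcal O$. Let $Z=\sum_i\sigma_i\chi_i$, with independent uniform signs $\sigma_i$. For $j\ge1$, the operator $Z_j=P_jZP_j$ is a symmetric contraction on $V_j$. Replace its eigenvalues by their signs, counting zero as positive. If the determinant is then $-1$, flip one of these signs. This gives a symmetric $U_j\in SO(V_j)$ with
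\[
\tr(U_jZ_j)\ge\tr|Z_j|-2\ge\|Z_j\|_\HS^2-2 .
\]
Put $U=I_{V_0}\oplus U_1\oplus\cdots\in\mathcal O$, and note that $U^2=I$. There are at most $N/b$ indices $j\ge1$, and $Z$ is an isometry. Hence
\[
\|(Z-U)P\|_\HS^2\le4\dim V_0+\sum_{j\ge1}\big(2\dim V_j-2\|Z_j\|_\HS^2+4\big)
\le4\Big(N-\sum_{j\ge1}\|Z_j\|_\HS^2\Big)+\frac{4N}b .
\]
Let $e=\sqrt w\,\|(Z-U)P\|_\HS$ be the corresponding norm on $w$ channels. Since $\E_\sigma\|Z_j\|_\HS^2=\sum_i\|P_j\chi_iP_j\|_\HS^2$, we obtain
\begin{equation}\label{gauge}
\E_\sigma e^2\le4wN(\omega+1/b).
\end{equation}

\textbf{(Step 2)} We bound the mean. For every contraction $X$ on $\cH^w$,
\begin{equation}\label{conj}
\|UPXPU-PZXZP\|_\HS\le2e .
\end{equation}
A multiplication operator satisfies $ZXZ=X$, so $\|UEU-E\|_\HS\le2e$ for all $E\in\mathcal E$. Now $UA_\theta(UO)U$ is the product $A_\theta(O)$ with each $E_i$ replaced by $UE_iU$. Since $UO$ is again Haar distributed, telescoping gives
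\[
\|U\bar A_\theta U-\bar A_\theta\|_\HS\le2(L+1)e .
\]
We have $\langle T,U\bar A_\theta U\rangle_\HS=\langle UTU,\bar A_\theta\rangle_\HS$. Using \eqref{conj} with $X=T$, we conclude that
\[
|\langle T-ZTZ,\bar A_\theta\rangle_\HS|\le2(L+2)\,e\sqrt{wN}.
\]
The average of $ZTZ$ over the signs is $\sum_i\chi_iT\chi_i$, whose Hilbert--Schmidt norm is $\sqrt N\tau$. By \eqref{gauge}, for every $\theta$,
\begin{equation}\label{mean}
|\langle T,\bar A_\theta\rangle_\HS|\le\sqrt w\,N\tau+4(L+2)wN\sqrt{\omega+1/b}.
\end{equation}

\textbf{(Step 3)} We bound the Gaussian widths of the parameter sets. Let $f_1,\dots,f_{wN}$ be an orthonormal basis of $V^w$, and let $\Xi$ be a matrix with independent standard Gaussian entries in this basis. Then
\[
\langle\Xi,PEP\rangle_\HS=\int_\Omega\langle\Xi(x),E(x)\rangle_\HS\,\mathrm dx,
\qquad
\Xi(x)=\sum_{i,j}\Xi_{ij}f_i(x)f_j(x)^\top .
\]
We have $\|E(x)\|_\HS\le\sqrt{2w}$ and $\E\|\Xi(x)\|_\HS\le\sum_i|f_i(x)|^2$. Integration gives
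\[
\E\sup_{E\in\mathcal E}\langle\Xi,E\rangle_\HS\le\sqrt2\,w^{3/2}N .
\]
The set $\mathcal B(\Phi)$ lies in a ball of radius $\sqrt{wN}$ in a space of dimension at most $w^2N$. Its Gaussian width is therefore at most $w^{3/2}N$. Hence the width of $\Theta_\ell$ is at most $CLw^{3/2}N$.

\textbf{(Step 4)} We bound the fluctuation $X_\theta=\langle T,A_\theta(O)-\bar A_\theta\rangle_\HS$. Let $\theta,\theta'\in\Theta_\ell$. Telescoping writes $\langle T,A_\theta(O)-A_{\theta'}(O)\rangle_\HS$ as a sum of $2\ell+1$ traces. Each contains one component $\Delta$ of $\theta-\theta'$, at most $2L$ factors $O$ or $O^*$, and otherwise only contractions. Replacing one factor $O$ by $O'$ changes such a trace by at most $\|\Delta\|_\HS\sqrt w\,\|O-O'\|_\HS$. The sum is therefore Lipschitz in $O$, with constant $CL^{3/2}\sqrt w\,|\theta-\theta'|$.

Replacing $E_0$ by $-E_0$ reverses the sign of $X_\theta$. Propositions~\ref{conc} and~\ref{tal}, together with Step~3, thus give
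\[
\E_O\sup_{\theta\in\Theta_\ell}|X_\theta|\le CL^{5/2}w^2Nb^{-1/2}.
\]
Summing over $\ell$ and adding \eqref{mean} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{locality}}\label{proof-locality}
\begin{proof}
Let $\Sigma'$ agree with $\Sigma$ on $V_0$ and vanish on $V^\perp$. On each $V_j$ with $j\ge1$, let it be the smallest eigenvalue of $\Sigma|_{V_j}$ times the identity. Let $\mu$ and $\mu'$ be the laws of $M$ independent centered Gaussian snapshots with covariances $\Sigma$ and $\Sigma'$. The ratios $x_k$ of corresponding eigenvalues lie in $[1,1+\delta]$, so
\[
\mathrm{KL}(\mu\|\mu')=\frac M2\sum_{k=1}^N(x_k-1-\log x_k)\le\frac{MN\delta^2}4 .
\]
The law $\mu'$ is invariant under $\mathcal O$. Hence, under $\mu'$, the variable $Y(\Phi)$ has the same law as $Y(O\Phi)$, where $O$ is an independent Haar element.

For fixed $\Phi$, the map $O\mapsto Y(O\Phi)$ is $2Lw\sqrt N$-Lipschitz. Indeed, $\|T\|_\HS\le\sqrt{wN}$ and $\|A_\theta(O)-A_\theta(O')\|_\HS\le2L\sqrt w\,\|O-O'\|_\HS$. Applying Proposition~\ref{conc} and Lemma~\ref{rotated} conditionally on $\Phi$ gives
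\[
\log\E_{\mu'}e^{sY(\Phi)}\le sY_0+Cs^2L^2w^2N/b,\qquad s>0 .
\]
By Proposition~\ref{entropy} and optimization over $s$,
\[
\E_\mu Y(\Phi)\le Y_0+CLwN\sqrt{M\delta^2/b}.
\]
Lemma~\ref{reduction} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{threshold}(i)}\label{proof-i}
\begin{proof}
Constants may now depend on $d$ and $p$. Comparing lattice points with unit cubes gives
\begin{equation}\label{lattice}
\#\{k\in\Z^d:|k|\le t\}=\mathrm v_dt^d+O(K^{d-1}),\qquad0\le t\le2K,
\end{equation}
where $\mathrm v_d$ is the volume of the unit ball. We apply Theorem~\ref{locality} to $G=g_K(D)$, with three parameters $H,\varrho,h$ that will not depend on $K$.

Partition $\T^d$ into $H^d$ cubes of side $2\pi/H$. The operator $G\Sigma$ is convolution with the trigonometric sum in Definition~\ref{propagating}. Allowing a factor two for complex fields, we get
\[
\tau^2\le2\nu_K\big(\{|x|\le2\pi\sqrt d/H\}\big).
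\]

Let $0<\varrho\le\frac12$ and $K\ge2h$. Let $V_0$ consist of the frequencies $|k|\le\varrho K$. Divide $(\varrho K,K]$ into intervals with lengths in $[h,2h]$, and let the $V_j$ consist of the corresponding shells of frequencies. By \eqref{lattice} and the regularity of $p$, for $h\ge h_0(\varrho)$ we may take
\[
b\ge c_\varrho hK^{d-1},\qquad\delta\le Ch/K,
\qquad\text{so that}\qquad
\frac{1+M\delta^2}b\le C_\varrho\Big(\frac1h+\frac{hM}{K^{d+1}}\Big).
\]

By Parseval's identity, $\mathsf q_m=\sum_i|\widehat\chi_i(m)|^2$ is a probability distribution on $\Z^d$. It depends only on $H$. Evaluate \eqref{omegatau} in the Fourier basis, and draw $k$ uniformly from $B_K$ and $m$ from $\mathsf q$. Then $\omega$ is the probability that $k$ and $k+m$ do not lie in a common shell with $j\ge1$. This event requires that $|k|\le\varrho K$, or that $|k|$ be within $|m|$ of one of at most $2K/h$ endpoints. By \eqref{lattice},
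\[
\omega\le\varrho^d+\frac CK+\sum_m\mathsf q_m\min\Big(1,\frac{C(1+|m|)}h\Big).
\]
The last sum tends to zero as $h\to\infty$.

Choose $H$ large, then $\varrho$ small, then $h$ large, and finally $K_0$ large and $\gamma$ small. Since $N^{1+1/d}\asymp K^{d+1}$ and $\E_a\|a\|^2\ge p(1)N$, we can make the bound of Theorem~\ref{locality} at most $\varepsilon^2\E_a\|a\|^2$. By Markov's inequality, with probability at least $1-\varepsilon$,
\begin{equation}\label{corr}
|\E_a\langle\cN(a),Ga\rangle|\le\varepsilon\,\E_a\|a\|^2\qquad\text{for all }\cN\in\mathfrak N(\Phi;w,L,\Lambda).
\end{equation}
As $\|Ga\|=\|a\|$, this gives $\E_a\langle Ga-\cN(a),Ga\rangle\ge(1-\varepsilon)\E_a\|a\|^2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proof of the Upper Bound}\label{upper}
We first show that one POD layer reproduces the radial multipliers that vary on the unit frequency scale. We then assemble arbitrary multipliers from these. A complex channel is stored as two real channels, so complex mode-wise multipliers are of the form \eqref{layer}. Throughout, $M\ge N$, and hence $\widehat\Sigma$ has range $V$ almost surely.

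\subsection{Radial multipliers}
Given $f:[0,K]\to\mathbb C$, let $F(x)=f(Kp^{-1}(x))$ on $[p(1),p(0)]$, extended continuously by constants. Define $\mathcal K_f=F(\widehat\Sigma)$ on $V$ and $\mathcal K_f=0$ on $V^\perp$. This is a mode-wise operator, and $F(\Sigma)=f(|D|)$ on $V$.

\begin{lemma}\label{radial}
Let Assumptions~\ref{data} and~\ref{indep} hold, and let $A,\varepsilon>0$. There are $\Gamma$ and $K_0$ such that, for $K\ge K_0$, $M\ge\Gamma NK$ and every $A$-Lipschitz $f$ with $|f|\le1$,
\[
\E\|\mathcal K_f-f(|D|)P\|_\HS^2\le\varepsilon N .
\]
\end{lemma}
\begin{proof}
We use the resolvent method for sample covariance matrices \cite{BS}, at distance $1/K$ from the real axis. Put $\kappa=NK/M$, which we take small, and note that $K\le N$. Fix a compact interval $I\subset(p(1),p(0))$. Constants may depend on $I,A,d,p$.

Work in a real eigenbasis $e_1,\dots,e_N$ of $\Sigma$ on $V$, with eigenvalues $\lambda_k$. Then $\widehat\Sigma=XX^\top$, where the $k$th row of $X$ is $\sqrt{\lambda_k/M}\,x_k^\top$ and the $x_k\in\R^M$ are independent standard Gaussian vectors. For $z=\lambda+\ii/K$ with $\lambda\in I$, set
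\[
\mathsf R=(\widehat\Sigma-z)^{-1},\qquad s=\frac1N\E\tr\mathsf R,\qquad\zeta=1-\frac NM(1+zs).
\]

\textbf{(Step 1)} We expand the diagonal of $\mathsf R$. Let $X_k$ be $X$ without its $k$th row. Put $\mathsf R_k=(X_kX_k^\top-z)^{-1}$ and $\mathsf Q_k=I_M-X_k^\top\mathsf R_kX_k$. The Schur complement formula gives
\begin{equation}\label{schur}
\frac1{\mathsf R_{kk}}=\frac{\lambda_k}Mx_k^\top\mathsf Q_kx_k-z=\lambda_k\zeta-z+\xi_k .
\end{equation}
Since $\tr\mathsf Q_k=M-N+1-z\tr\mathsf R_k$, the remainder is
\[
\xi_k=\frac{\lambda_k}M\Big[\big(x_k^\top\mathsf Q_kx_k-\tr\mathsf Q_k\big)+1+z(\tr\mathsf R-\tr\mathsf R_k)-z(\tr\mathsf R-\E\tr\mathsf R)\Big].
\]
Eigenvalue interlacing gives $|\tr\mathsf R-\tr\mathsf R_k|\le\pi K$. The matrix $\mathsf Q_k$ is normal and independent of $x_k$. Its eigenvalues are $1$ and $-z/(\mu-z)$, where $\mu$ runs over the eigenvalues of $X_kX_k^\top$. Therefore
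\[
\E|x_k^\top\mathsf Q_kx_k-\tr\mathsf Q_k|^2=2\E\|\mathsf Q_k\|_\HS^2
\le2M+CK\,\E\im\tr\mathsf R_k\le C(M+NK|s|+K^2).
\]
The gradient of $\tr\mathsf R$ with respect to $(x_k)$ is $-2M^{-1/2}\Sigma^{1/2}\mathsf R^2X$. For $\mu\ge0$ we have $\mu/|\mu-z|^2\le CK^2$. The Gaussian Poincar\'e inequality $\operatorname{Var}h\le\E|\nabla h|^2$ thus yields
\[
\E|\tr\mathsf R-\E\tr\mathsf R|^2\le\frac{CK^2}M\E\|\mathsf R\|_\HS^2\le\frac{CNK^3|s|}M .
\]
Combining these bounds and using $K\le N$, we get
\begin{equation}\label{ybound}
y:=K^2\max_k\E|\xi_k|^2\le\frac{CK^2}{M^2}\Big(M+NK|s|+K^2+\frac{NK^3|s|}M\Big)\le C\kappa(1+|s|).
\end{equation}

\textbf{(Step 2)} We show that $|s|\le C$. The trivial bound $|s|\le K$ gives $|\zeta-1|\le C\kappa$. The identity $\zeta=1-M^{-1}\E\tr(\widehat\Sigma\mathsf R)$ gives $\im\zeta\le0$. For small $\kappa$, the point $z'=z/\zeta$ therefore has $\im z'\ge1/(2K)$, and $\re z'$ lies in a fixed compact subinterval of $(p(1),p(0))$.

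By \eqref{lattice}, the empirical distribution function of the $\lambda_k$ is uniformly within $C/K$ of the distribution function $1-p^{-1}(x)^d$ on $[p(1),p(0)]$. The latter has a $C^1$ density in the interior of this interval, so its Stieltjes transform at $z'$ is bounded. An integration by parts then shows that $s_0=N^{-1}\sum_k(\lambda_k-z')^{-1}$ satisfies
\[
|s_0|\le C+\frac C{K\im z'}\le C .
\]
For $r_k=(\lambda_k\zeta-z)^{-1}$, it follows that
\[
\Big|\frac1N\sum_kr_k\Big|\le C,\qquad\frac1N\sum_k|r_k|^2=\frac{\im s_0}{|\zeta|^2\im z'}\le CK .
\]
By \eqref{schur}, $\mathsf R_{kk}=r_k-r_k^2\xi_k+r_k^2\xi_k^2\mathsf R_{kk}$. Since $|\mathsf R_{kk}|\le K$, averaging over $k$ and using \eqref{ybound} gives
\[
|s|\le C(1+\sqrt y+y)\le C+C\kappa(1+|s|).
\]
For small $\kappa$ we conclude that $|s|\le C$. Consequently $y\le C\kappa$ and $K|\zeta-1|\le C\kappa$.

\textbf{(Step 3)} We pass to $F$. Suppose that $\lambda_k\in I$, and take $\lambda=\lambda_k$. Then \eqref{schur} gives
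\[
1+\frac\ii K\mathsf R_{kk}=\mathsf R_{kk}\big(\lambda_k(\zeta-1)+\xi_k\big).
\]
By Step~2, the expected modulus of the right side is at most $C\sqrt\kappa$. Let $\mu_k$ be the spectral measure of $\widehat\Sigma$ at $e_k$. Taking real parts, we find
\[
\E\int\frac{K^2(x-\lambda_k)^2}{1+K^2(x-\lambda_k)^2}\,\mu_k(\mathrm dx)\le C\sqrt\kappa .
\]
For all real $x$ we have $|F(x)-F(\lambda_k)|\le C\min(1,K|x-\lambda_k|)$. Hence
\[
\E\|(F(\widehat\Sigma)-F(\Sigma))e_k\|^2\le C\sqrt\kappa .
\]
Each index with $\lambda_k\notin I$ contributes at most $4$ to the squared Hilbert--Schmidt norm. By \eqref{lattice}, we can choose $I$ and $K_0$ so that there are at most $\varepsilon N/8$ such indices. Taking $\Gamma$ large proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{threshold}(ii)}\label{proof-ii}
\begin{proof}
We use Bluestein's factorization of the discrete Fourier transform \cite{Bluestein}. It transfers the symbol $g$ to a pointwise weight, and leaves only radial multipliers to the POD layers.

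\textbf{(Step 1)} We factor a multiplier on a box. Let $Q=2\lfloor K/\sqrt d\rfloor$ and $\mathsf B=\{-Q/2,\dots,Q/2-1\}^d\subset B_K$. Let $\mathsf P$ be the projection onto the frequencies in $\mathsf B$. Since $Q$ is even, $\mathsf c(k)=e^{\ii\pi|k|^2/Q}$ is $Q$-periodic in each coordinate.

On $\mathbb C^{\mathsf B}$, let $\mathsf C=\operatorname{diag}(\mathsf c)$, and let $\mathsf F_{kl}=Q^{-d/2}e^{-2\pi\ii k\cdot l/Q}$. The unitary matrix $\mathsf U=\mathsf C\mathsf F\mathsf C$ has entries $Q^{-d/2}\mathsf c(k-l)$. It is thus circulant, meaning that its entries depend only on $k-l$ modulo $Q$. For $|g|\le1$, the matrix $\mathsf X_g=\mathsf F\operatorname{diag}(g)\mathsf F^*$ is a circulant contraction, and
\begin{equation}\label{blue}
\operatorname{diag}(g)=\mathsf C\,\mathsf U^*\,\mathsf C\,\mathsf X_g\,\mathsf C^*\,\mathsf U\,\mathsf C^* .
\end{equation}

\textbf{(Step 2)} We realize circulants by pointwise weights. A circulant contraction has entries $Q^{-d}\sum_{j\in\mathsf B}\mu_je^{-\ii(k-l)\cdot x_j}$, where $x_j=2\pi j/Q$ and $|\mu_j|\le1$.

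Let $\mathrm{Fej}_n\ge0$ be the Fej\'er kernel, with Fourier coefficients $(1-|m|/n)_+$. Let $\mathcal V$ be the $d$-fold tensor product of $2\,\mathrm{Fej}_{2Q}-\mathrm{Fej}_Q$, so that $\widehat{\mathcal V}(m)=1$ for $|m|_\infty\le Q$. The circulant is then the matrix of $\mathsf P\mathsf m\mathsf P$, where
\[
\mathsf m(x)=Q^{-d}\sum_{j\in\mathsf B}\mu_j\mathcal V(x-x_j).
\]
The averages of $\mathrm{Fej}_Q$ and $\mathrm{Fej}_{2Q}$ over the $Q$ grid translates are $1$ and $1+\cos Qx$. Hence $\|\mathsf m\|_\infty\le5^d$.

From now on, write $\mathsf C=\mathsf c(D)P$. Then \eqref{blue} becomes
\begin{equation}\label{word}
g(D)\mathsf P=(\mathsf P\mathsf C)\,\mathsf m_1\,(\mathsf P\mathsf C)\,\mathsf m_2\,(\mathsf P\mathsf C^*)\,\mathsf m_3\,(\mathsf P\mathsf C^*),
\qquad\|\mathsf m_i\|_\infty\le5^d .
\end{equation}
Cover $B_K$ by a bounded number of disjoint translates $\mathsf B+Qj$, and extend $g$ by zero. Then $g(D)P$ is a sum of a bounded number of operators of the form \eqref{word}, each conjugated by a modulation $e^{\ii Qj\cdot x}$.

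\textbf{(Step 3)} We replace the box by balls. Fix $\varepsilon_1>0$. By Vitali's covering theorem, finitely many disjoint closed balls in $(-1/\sqrt d,1/\sqrt d)^d$ cover all of this cube except a set of measure $\varepsilon_1$. Let $\xi_i$ and $\varrho_i<1$ be their centers and radii. Let $k_i$ be a lattice point nearest to $K\xi_i$, and put
\[
f_i(t)=\min\big(1,(\varrho_iK-t)_+\big),\qquad
\mathsf P'=\sum_ie^{\ii k_i\cdot x}f_i(|D|)P\,e^{-\ii k_i\cdot x}.
\]
For large $K$ we have $0\le\mathsf P'\le\mathsf P$ and $\|\mathsf P-\mathsf P'\|_\HS^2\le C_d\varepsilon_1N$. Replace each $\mathsf P$ in \eqref{word} by $\mathsf P'$, and call the resulting sum $\mathcal A_g$. Telescoping gives
\[
\|\mathcal A_g-g(D)P\|_\HS\le C_d\sqrt{\varepsilon_1N}.
\]

\textbf{(Step 4)} We pass to the POD basis. The nonlocal factors of $\mathcal A_g$ are $\mathsf C$, $\mathsf C^*$ and the $f_i(|D|)P$. They are radial multipliers whose profiles are bounded by one, have Lipschitz constant at most $C_d$ on $[0,K]$, and do not depend on $g$. Replace each of them by the corresponding $\mathcal K_f$, and call the result $\widehat{\mathcal A}_g$.

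Each of the four brackets in \eqref{word} takes two layers. The different boxes and balls run in parallel channels. Between the layers we only copy channels, add them, and multiply them by bounded functions. Thus $\widehat{\mathcal A}_g$ is a network of depth eight, whose width and gain are bounded in terms of $d$ and $\varepsilon_1$. Each $\mathcal K_f$ is a contraction, so telescoping gives
\[
\sup_{|g|\le1}\|\widehat{\mathcal A}_g-\mathcal A_g\|_\HS\le C(d,\varepsilon_1)\sum_f\|\mathcal K_f-f(|D|)P\|_\HS ,
\]
where $f$ runs over the finitely many profiles just listed.

Recall that $NK\asymp N^{1+1/d}$. By Lemma~\ref{radial} and Markov's inequality, for large $\Gamma$ and $K_0$ the right side is at most $\sqrt{\varepsilon_1N}$ with probability at least $1-\varepsilon$.

For a real field, take the real part of the output. For a stacked field, apply $\widehat{\mathcal A}_g$ to $(\re a,\im a)$, and add $\ii$ times the second component of the output to the first. Both operations are pointwise. Since $\|\Sigma\|\le1$ and $\E_a\|a\|^2\ge p(1)N$, the resulting network satisfies
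\[
\err(\cN,g(D))\le C_d\sqrt{\varepsilon_1/p(1)}
\]
for all $|g|\le1$ simultaneously. Choosing $\varepsilon_1$ small completes the proof.
\end{proof}
\end{document}
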